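# Dimension-Free Iteration Complexity of Natural Policy Gradient in Robust MDPs: An Exact Rate and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP), natural policy gradient (NPG) with any constant step size has error $O(1/T)$ after $T$ iterations, whatever the number of states. We determine what remains of this guarantee when an adversary picks each transition from an $(s,a)$-rectangular uncertainty set. For arbitrary sets, the worst-case error is $\Theta(T^{-(1-\gamma)})$, where $\gamma$ is the discount factor. For sets of a fixed local shape, the exponent $1$ survives if and only if $\gamma\kappa\le1$, where $\kappa$ is the mass of the set's upper envelope. Total variation balls of any common radius keep the rate $O(1/T)$. KL and $\chi^2$ balls lose it at every radius $\rho>0$, and for $\rho\le1$ their exponent is $\min\{1,(1-\gamma)/\rho\}$ up to absolute constants. In particular, NPG can need exponentially many iterations in $1/(1-\gamma)$ on instances with $O(1/(1-\gamma))$ states.

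## 1 Introduction

Robust MDPs protect a policy against errors in the transition model. The agent solves
$$\textbf{RMDP objective:}\qquad \min_\pi\max_{P\in\mathcal P}V^{\pi,P},\qquad \mathcal P=\bigotimes_{s,a}\mathcal P(s,a).\tag{1}$$
This is a zero-sum stochastic game in which the opponent moves after seeing the agent's action.

NPG [1] is a standard method for (1). Without an adversary, its error is $O(1/T)$ for every constant step size. That bound contains neither the number of states nor a distribution mismatch coefficient [2]. The robust guarantees that we know of all give up part of this. They use growing step sizes, depend on the state space, or restrict the adversary [3, 4, 5, 6]. We ask:

> *Does constant-step NPG keep its dimension-free $O(1/T)$ rate in robust MDPs? If not, what is the true rate, and how does it depend on the uncertainty set?*

Our starting point is the work of Ganguly, Panaganti, Ghosh and Wierman [6] on robust *constrained* MDPs. They run NPG on a pointwise maximum of value functions, so the active function and its worst-case kernel change between iterations. They control these changes by dominating all worst-case kernels with one fixed kernel. We use both parts of this idea. Domination, carried out in suitable norms, gives our upper bounds. A pointwise maximum that is fed back into its own components gives our lower bounds.

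| Uncertainty sets | Exponent $\alpha$ of the worst-case rate $T^{-\alpha}$ | Result |
|---|---|---|
| None | $1$ | [2] |
| Arbitrary | exactly $1-\gamma$ | Theorem 4.1 |
| Fixed local shape with envelope mass $\kappa$ | $1$ if and only if $\gamma\kappa\le1$ | Theorem 4.2 |
| Total variation or contamination, common radius | $1$ | Theorem 4.3 |
| KL or $\chi^2$, radius $0<\rho\le1$ | $\Theta(\min\{1,\frac{1-\gamma}{\rho}\})$, always below $1$ | Theorems 4.2, 4.4 |
| Likelihood ratio at most $\kappa\in(1,2]$ | $\Theta(\min\{1,\frac{1-\gamma}{\kappa-1}\})$ | Theorem 4.4 |

*Table 1: Dimension-free rates of constant-step NPG.*

**Our Contributions**

- We find the worst-case rate over all rectangular sets. For fixed $\gamma$, step size and number of actions, the upper and lower bounds match up to a constant factor.
- We treat every step-size schedule. In the worst case, $T$ iterations are worth $\Theta\big(\sum_{t<T}\eta_t/(\eta_0+\dots+\eta_t)\big)$ sweeps of value iteration. For a constant step this is only $\Theta(\ln T)$.
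- We show that the domination condition used in [5, 6, 7] marks the exact boundary of the exponent $1$ for locally supported sets.
- We separate the common divergences. Total variation costs nothing in the rate, while a KL ball of fixed radius can force exponential time.

### 1.1 Related Works

**NPG in MDPs:** The dimension-free $O(1/T)$ bound is due to Agarwal et al. [2]. Xiao [8] treats general mirror maps and growing steps, and [9] treats finite horizons. Li et al. [10] show that *vanilla* softmax policy gradient can take exponential time. NPG avoids that slowdown in ordinary MDPs, so our lower bounds need a different mechanism.

**Robust MDP:** Rectangular models were introduced in [11, 12]. Robust policy mirror descent converges linearly with geometrically growing steps [3, 4]. Wang and Zou [13] study policy gradient under contamination. Kitamura et al. [14] give counterexamples and sufficient conditions for the convergence of projected subgradient descent. We know of no earlier lower bound for NPG with exact evaluation in $(s,a)$-rectangular models that separates it from the non-robust rate.

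**Domination:** The condition $\gamma p\le\beta p_0$ with $\beta<1$ comes from Tamar et al. [7]. It was used to analyze NPG by Zhou et al. [5] and then in [6]. Convergence under this condition, the case $\nu=1$ of Theorem 4.2(i), is essentially their argument combined with [2]. We do not claim it as new.

**Slow averaging:** The exponent $1-\gamma$ also appears in Q-learning with learning rate $1/t$ [15, 16]. There the value estimate is averaged explicitly. Here every policy is evaluated exactly, and the slowdown comes from the adversary.

## 2 Problem Formulation

**RMDP:** The state space is finite, and there are at most $A$ actions, where $A\ge2$. Costs satisfy $c(s,a)\in[0,1]$. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. Each $\mathcal P(s,a)$ is a nonempty compact set of next-state distributions. The robust values of a policy are the unique solution of
$$Q^\pi(s,a)=c(s,a)+\gamma\max_{p\in\mathcal P(s,a)}p\cdot V^\pi,\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$
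Write this as $V^\pi=\mathcal T^\pi V^\pi$. We use two standard facts [11, 12]:

- $\mathcal T^\pi$ is a monotone contraction. Hence $\mathcal T^\pi u\ge u$ implies $V^\pi\ge u$, and $\mathcal T^\pi u\le u$ implies $V^\pi\le\mathcal T^\pi u$.
- One deterministic policy $s\mapsto a^*(s)$ attains $V^*=\min_\pi V^\pi$ at all states.

**Uncertainty sets:** $\mathsf{All}$ is the class of all such instances. In each class below, every pair $(s,a)$ has its own nominal distribution $\mu$, and the parameter is common to all pairs.

- $\mathsf{TV}(\sigma)$: $\{p:\frac12\|p-\mu\|_1\le\sigma\}$.
- $\mathsf{Cont}(\sigma)$: $\{(1-\sigma)\mu+\sigma p':p'\text{ any distribution}\}$.
- $\mathsf{KL}(\rho)$ and $\chi^2(\rho)$: $\{p:\mathrm{KL}(p\|\mu)\le\rho\}$ and $\{p:\chi^2(p\|\mu)\le\rho\}$.
- $\mathsf{Ratio}(\kappa)$: $\{p:p\le\kappa\mu\}$, which is nested conditional value-at-risk.

For a nonempty compact set $U$ of distributions on $k$ points, $\mathsf{Loc}(U)$ is the class in which each $\mathcal P(s,a)$ is a singleton or a copy of $U$ placed on $k$ distinct states. The *envelope mass* of $U$ is
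$$\kappa(U)=\sum_l\max_{p\in U}p(l).$$
The condition $\gamma\kappa(U)<1$ holds exactly when there are a distribution $p_0$ and a number $\beta<1$ with $\gamma p\le\beta p_0$ for all $p\in U$.

**Learning Metric:** For iterates $\pi_t$, let
$$V_t=V^{\pi_t},\qquad Q_t=Q^{\pi_t},\qquad \Delta_t=V_t-V^*\ge0,\qquad M_t=\|\Delta_t\|_\infty\le H.$$
Fix $\gamma$, $A$ and the step sizes. Let $E_T(\mathcal C)$ be the supremum of $M_T$ over a class $\mathcal C$, with no limit on the number of states. For a constant step size, define
$$\alpha(\mathcal C)=\sup\{\nu:E_T(\mathcal C)=O(T^{-\nu})\}.$$

**Difficulty with the standard analysis:** The proof in [2] adds per-state regret bounds, weighted by the occupancy measure of the optimal policy. In a robust MDP this measure depends on the adversary's current reply. The weights change with $t$, and the sum no longer telescopes.

## 3 Policy Gradient Approach for RMDPs

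### 3.1 Policy Optimization Algorithm

**Algorithm 1 (NPG).** Start from the uniform policy $\pi_0$. For $t=0,1,\dots$, compute $Q_t$ and set
$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(-\eta_tQ_t(s,a)),\qquad\eta_t>0.\tag{2}$$

Unless stated otherwise, $\eta_t=\eta$ is constant. Throughout, $B=H+(\ln A)/\eta_0$.

### 3.2 Our Proposed Approach

We treat the errors $(\Delta_t(s))_{t\ge0}$ at one state as a single sequence and compare it with the sequences at successor states.

**Intuition:** NPG remembers the sum of all past action values. An optimal action that looked bad early stays disfavored for a while. Thus a state can turn a large, brief error of its successors into a smaller and longer error with the same sum over time. A fixed kernel only averages these sums. An adversary can choose one successor early and another late, and so collect both sums.

For a sequence $x$, write $\|x\|_{q,n}=(\sum_{t<n}|x_t|^q)^{1/q}$.

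**Proposition 1.** *For any step sizes, $\Delta_{t+1}\le\Delta_t$. For each state $s$ there are $p_t^s\in\mathcal P(s,a^*(s))$ such that, for all $n\ge1$,*
$$\sum_{t<n}\eta_t\Delta_{t+1}(s)\le\ln A+\gamma\sum_{t<n}\eta_t\,p_t^s\cdot\Delta_t.\tag{3}$$
*For a constant step size and every $q\ge1$,*
$$\|\Delta(s)\|_{q,n}\le B+\gamma\,\|(p_t^s\cdot\Delta_t)_t\|_{q,n}.\tag{4}$$

The freedom to choose $q>1$ makes domination useful even when $\gamma\kappa>1$.

## 4 Theoretical Results

Let $W_t=\sum_{\tau<t}\eta_\tau$ and $\Gamma_T=\sum_{t=1}^{T-1}\eta_t/W_{t+1}$. Nonincreasing steps give $\Gamma_T\le\ln T$, and constant steps give $\Gamma_T\ge\ln T-1$.

**Theorem 4.1 (arbitrary sets).** *Let $T\ge1$.*

*(i) For every step-size schedule,*
$$H\gamma^{4+3\Gamma_T}\le E_T(\mathsf{All})\le B\,e^{-(1-\gamma)\Gamma_T}.$$
*The lower bound uses two actions and $O(1+\Gamma_T)$ states.*

*(ii) For every constant step size $\eta$, there is $c=c(\gamma,\eta)>0$ such that*
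$$c\,T^{-(1-\gamma)}\le E_T(\mathsf{All})\le eB\,T^{-(1-\gamma)}.$$

The dimension-free iteration complexity is therefore $\Theta(\epsilon^{-1/(1-\gamma)})$. For $\gamma\ge1/2$ and nonincreasing steps, part (i) gives an instance with $O(H)$ states whose error is at least $H/1024$ after $\lfloor e^H\rfloor$ iterations.

Every schedule satisfies $\Gamma_T\le\ln(W_T/\eta_0)$. Reducing the error by a large constant factor thus requires $W_T/\eta_0=e^{\Omega(H)}$. In this sense, growing steps such as those of [3, 4] are necessary.

**Theorem 4.2 (sharp threshold).**

*(i) Suppose every $\mathcal P(s,a)$ has envelope mass at most $\kappa$. If $\nu\in(0,1]$ and $\gamma\kappa^\nu<1$, then*
$$M_T\le\frac{B}{1-\gamma\kappa^\nu}(T+1)^{-\nu}.$$

*(ii) For every $U$, we have $\alpha(\mathsf{Loc}(U))=1$ if $\gamma\kappa(U)\le1$, and $\alpha(\mathsf{Loc}(U))<1$ otherwise.*

*(iii) $\alpha(\mathsf{Ratio}(\kappa))=1$ if and only if $\gamma\kappa\le1$. For every $\rho>0$, both $\alpha(\mathsf{KL}(\rho))$ and $\alpha(\chi^2(\rho))$ are less than $1$.*

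A total variation ball can have a very large envelope. However, the excess is the same for every action, so it cancels in (2).

**Theorem 4.3 (total variation).** *For every $\sigma\in[0,1)$ and every instance in $\mathsf{TV}(\sigma)$ or $\mathsf{Cont}(\sigma)$,*
$$M_T\le\frac{H^2\big(1+(\ln A)/\eta\big)}{T+1}.$$

**Theorem 4.4 (KL, $\chi^2$ and ratio sets).**

*(i) If $0<\rho\le1/2$, every instance in $\mathsf{KL}(\rho)$ or $\chi^2(\rho)$ satisfies, for $T\ge1$,*
$$M_T\le7HB\,T^{-1/(4+16\rho H)}.$$

*(ii) Let $\rho\le1$, $\sqrt\rho H\ge16$ and $T\ge1$. Each of these two classes contains an instance with $O(\rho^{-1/2}\ln(T+1))$ states on which every nonincreasing schedule has*
$$M_T\ge\tfrac H3\,(T+1)^{-720/(\rho H)}.$$

*(iii) Let $\bar\rho=\min\{\rho,1\}>0$ and $\bar\kappa=\min\{\kappa-1,1\}>0$. For $\mathcal C\in\{\mathsf{KL}(\rho),\chi^2(\rho)\}$,*
$$\frac1{4+16\bar\rho H}\le\alpha(\mathcal C)\le\min\Big\{1,\frac{720}{\bar\rho H}\Big\}.$$
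*Moreover,*
$$\min\Big\{1,\frac1{\bar\kappa H}\Big\}\le\alpha(\mathsf{Ratio}(\kappa))\le\min\Big\{1,\frac{720}{\bar\kappa H}\Big\}.$$

### 4.1 Proof Outline

**Bounding the error from above:** Since $\Delta_t\ge0$, we can replace the changing kernel in (4) by its envelope. In the $\ell_q$ norm this costs only $\kappa^{1/q}$. Monotonicity turns a bounded $\ell_q$ norm into the rate $T^{-1/q}$.

**Technical Challenge:** KL balls have no uniformly bounded envelope. We truncate the likelihood ratio at $2$. The truncated part inflates the $\ell_q$ norm by a factor $1+O(\rho/q)$. The remainder has mass $O(\rho)$, and we charge it to the sequence $M_t$.

**Bounding the error from below:** We give different states suboptimal actions with gaps at many scales. While one state still errs, the adversary uses it to make the optimal action look bad at the states with smaller gaps. When the first state recovers, the next one has accumulated enough misleading evidence to take its place.

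## 5 Hard Instances

**Stopping models:** There are decision states $x_i$ and prices $g_i\in(0,H]$. At $x_i$ there are two actions:

- *Stop* costs $g_i/H$ and leads to an absorbing state $y_i$ whose cost is $g_i/H$.
- *Go* costs $0$. Its uncertainty set is supported on decision states and zero-cost absorbing states.

Thus $Q_t(x_i,\text{stop})=g_i$ and $V^*(x_i)=0$. Under (2), the stopping probability at $x_i$ is $1/(1+e^{-\ell_t(i)})$, where
$$\ell_t(i)=\sum_{\tau<t}\eta_\tau\big(Q_\tau(x_i,\text{go})-g_i\big).\tag{5}$$
All transitions other than *go* are point masses. A KL, $\chi^2$ or ratio set around a point mass is a singleton, so these transitions are allowed in those classes.

**Hub:** *Go* lets the adversary choose any decision state. Its value is $\gamma\max_iV_t(x_i)$. This model proves Theorem 4.1.

**Chain:** *Go* at $x_i$ uses a copy of $U$ on $x_{i-1},\dots,x_{i-k}$. This model proves the negative parts of Theorem 4.2.

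**Line:** The decision states are $x_0,\dots,x_J$, and $m,\delta\in(0,1]$. The set for *go* is supported on these states and contains at least two distributions. Each stays put with probability $1-m$, moves left with probability $m(1\pm\delta)/2$, and moves right otherwise. A move beyond either end is replaced by staying put.

**Lemma 5.1.** *Let $m\delta H\ge16$, $T\ge1$ and $J=\lceil(90/\delta)\ln(T+1)\rceil$. There are prices for the line such that, for every nonincreasing schedule and every $i$,*
$$\Delta_T(x_i)\ge\tfrac H3\,(T+1)^{-720/(m\delta^2H)}.$$

The bound holds at half of all states. A uniform initial distribution therefore does not remove the slowdown.

## 6 Discussions and Limitation

**Other update rules:** The lower bounds in Theorem 4.1(i) and Lemma 5.1 use only one property of (2): the stopping probability is at least $1/2$ when $\ell_t(i)\ge0$. They therefore cover statewise dual averaging with any symmetric, strictly convex regularizer. They also cover follow-the-leader with uniform tie-breaking.

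**Scope:** Our lower bounds concern the algorithm, since value iteration solves these instances quickly. The instances depend on $T$, but for fixed parameters they have only polylogarithmically many states. They do not exclude faster asymptotic convergence on one fixed instance.

**Limitation:** We assume exact evaluation and $(s,a)$-rectangularity. For KL and $\chi^2$ sets, and for ratio sets above the threshold, we determine the exponent only up to absolute constants.

## 7 Conclusions and Future Works

Constant-step NPG has a dimension-free rate in every $(s,a)$-rectangular robust MDP, but the worst-case exponent is $1-\gamma$. For locally supported sets, the envelope mass decides whether the non-robust exponent survives. Exact exponents for the intermediate classes remain open, as do matching upper bounds for $s$-rectangular sets and sampled evaluation.

## Appendix A: Proof of Proposition 1

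The first part follows the log-partition argument of [2]. Define
$$L_t(s)=-\frac1{\eta_t}\ln\sum_a\pi_t(a|s)e^{-\eta_tQ_t(s,a)}.$$
Then
$$\ln\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=\eta_t\big(L_t(s)-Q_t(s,a)\big).\tag{6}$$
Average (6) under $\pi_{t+1}$ and under $\pi_t$. Nonnegativity of KL divergence gives $\mathcal T^{\pi_{t+1}}V_t\le L_t\le V_t$. Hence $V_{t+1}\le L_t\le V_t$, which proves monotonicity.

Let $p_t^s$ attain the maximum in $Q_t(s,a^*(s))$. Since $V^*(s)\ge c(s,a^*(s))+\gamma p_t^s\cdot V^*$,
$$Q_t(s,a^*(s))-V^*(s)\le\gamma p_t^s\cdot\Delta_t.$$
Sum (6) over $t<n$ at $a=a^*(s)$. The left side is at most $\ln A$. Using $L_t\ge V_{t+1}$ on the right gives (3).

For (4), we use a classical majorization step [17]. Put $x_t=\Delta_t(s)$ and $y_t=B\mathbf 1\{t=0\}+\gamma p_t^s\cdot\Delta_t$. By (3) and $x_0\le H$, every prefix sum of $x$ is at most the corresponding prefix sum of $y$. The weights $x_t^{q-1}$ are nonnegative and nonincreasing. Summation by parts and Hölder's inequality give
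$$\sum_{t<n}x_t^q\le\sum_{t<n}x_t^{q-1}y_t\le\|x\|_{q,n}^{q-1}\|y\|_{q,n}.$$
Thus $\|x\|_{q,n}\le\|y\|_{q,n}$, and the triangle inequality gives (4). ∎

Below we write $N_n=\max_s\|\Delta(s)\|_{q,n}$. Monotonicity implies
$$nM_n^q\le nM_{n-1}^q\le N_n^q.\tag{7}$$

## Appendix B: Proof of Theorem 4.1

Put $w_t=\eta_t/W_{t+1}$.

**Upper bounds.** Let $Z_n=\ln A+\gamma\sum_{t<n}\eta_tM_t$. By (3) and monotonicity, $W_nM_n\le Z_n$. Therefore $Z_{n+1}\le Z_n(1+\gamma\eta_n/W_n)$, or equivalently
$$\frac{Z_{n+1}}{W_{n+1}}\le\frac{Z_n}{W_n}\big(1-(1-\gamma)w_n\big).$$
Since $Z_1/W_1\le B$, we obtain $M_T\le Be^{-(1-\gamma)\Gamma_T}$. For constant steps, use $\Gamma_T\ge\ln T-1$.

**A basic inequality for the hub.** Here $M_t=\max_iV_t(x_i)$ and $Q_t(x_i,\text{go})=\gamma M_t$. If $x_i$ stops with probability $\pi$, then $M_t\ge\pi g_i+(1-\pi)\gamma M_t$. Rearranging gives
$$M_t\ge\frac{g_i}{1+(1-\gamma)e^{-\ell_t(i)}}.\tag{8}$$
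In particular, $\ell_t(i)\ge0$ implies $M_t\ge g_i/(2-\gamma)\ge\gamma g_i$.

**Lower bound in (i).** Take $g_i=H\gamma^i$ for $0\le i\le J=\lceil2+3\Gamma_T\rceil$. Let $\bar M_t=W_t^{-1}\sum_{\tau<t}\eta_\tau M_\tau$, so that $\ell_t(i)=W_t(\gamma\bar M_t-g_i)$. We show by induction that, for $1\le t\le T$,
$$\bar M_t\ge H\gamma^{1+3\Gamma_t}\qquad\text{and}\qquad M_t\ge\gamma^3\bar M_t.$$

The first inequality holds at $t=1$, because (8) gives $M_0\ge\gamma H$. Suppose it holds at $t$. Then $g_J\le\gamma\bar M_t<g_0$, so some price lies in $(\gamma^2\bar M_t,\gamma\bar M_t]$. Its state has $\ell_t(i)\ge0$, and (8) gives the second inequality. The weighted AM–GM inequality then yields
$$\bar M_{t+1}\ge(1-w_t+w_t\gamma^3)\bar M_t\ge\gamma^{3w_t}\bar M_t.$$
This completes the induction. At $t=T$ we get $M_T\ge H\gamma^{4+3\Gamma_T}$.

**Lower bound in (ii).** Let $\xi=1/(2+\ln T)$. Take $g_i=H(1-\xi)^i$ for $0\le i\le J=\lceil\xi^{-1}\ln(4T/\gamma)\rceil$, so that $g_J\le\gamma H/(4T)$. Put
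$$Y_t=\sum_{\tau<t}M_\tau,\qquad\xi_t=\tfrac12t^{-\gamma/16}.$$
By (8), $Y_1\ge H/2$.

For $1\le t\le T$, the number $(1-\xi_t)\gamma Y_t/t$ lies in $[g_J,g_0)$. Choose the largest price $g_i$ not exceeding it. This price is at least $1-\xi$ times that number, and $\ell_t(i)\ge\eta\gamma\xi_tY_t$. By (8),
$$M_t\ge\theta_t\frac{Y_t}t,\qquad\theta_t=\frac{\gamma(1-\xi)(1-\xi_t)}{1+e^{-\eta\gamma\xi_tY_t}}\in[\gamma/8,\gamma].$$
Thus $Y_{t+1}\ge Y_t(1+\theta_t/t)\ge Y_t(1+1/t)^{\theta_t}$.

Using only $\theta_t\ge\gamma/8$ gives $Y_t\ge\frac H2t^{\gamma/8}$. Substituting this into $\theta_t$, we find
$$0\le\gamma-\theta_t\le\xi+\xi_t+\exp\big(-\eta\gamma Ht^{\gamma/16}/4\big).$$
Since $\xi\sum_{t\le T}1/t\le1$, it follows that $\sum_{t\le T}(\gamma-\theta_t)/t\le C$ for a constant $C=C(\gamma,\eta)$. Hence $Y_T\ge\frac H2e^{-C}T^\gamma$, and
$$M_T\ge\frac{\gamma H}{16}e^{-C}\,T^{-(1-\gamma)}.\qquad∎$$

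## Appendix C: Proof of Theorem 4.2

**Part (i).** Take $q=1/\nu$. Let $\bar p(s')=\max_{p\in\mathcal P(s,a^*(s))}p(s')$. Jensen's inequality gives
$$\sum_{t<n}(p_t^s\cdot\Delta_t)^q\le\sum_{s'}\bar p(s')\sum_{t<n}\Delta_t(s')^q\le\kappa N_n^q.$$
By (4), $N_n\le B+\gamma\kappa^\nu N_n$. Now apply (7) with $n=T+1$.

**The exponent is at most one.** Take a single state and two actions with costs $0$ and $g=\min\{1,1/(\eta T)\}$. This instance belongs to every class in Section 2, and $M_T\ge Hg/(1+e)$. Thus $\alpha\le1$ for every class. If $\gamma\kappa\le1$, then $\gamma\kappa^\nu<1$ for all $\nu\in(0,1)$, and (i) gives $\alpha=1$. This proves the positive statements in (ii) and (iii).

**Above the threshold.** Suppose $b=\gamma\kappa(U)>1$, and write $m_l=\max_{p\in U}p(l)$. Define
$$\Lambda=b^{1/(2k)},\qquad\zeta=\frac{\min\{\sqrt b,\,2\ln2\}-1}2,\qquad z_i=\frac{\Lambda^{i-k}}2,\qquad\bar\pi=\frac{\zeta z_0}2.$$
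Choose integers $R\ge\max\{2,\Lambda,2/(\zeta\bar\pi)\}$ and $t_0\ge1/(\eta\bar\pi)$. Put
$$t_i=t_0R^i,\qquad I_i=\{t_{i-1},\dots,t_i-1\},\qquad g_i=\frac{2z_i}{\eta\bar\pi t_i}\le1.$$

Use the chain with decision states $x_1,\dots,x_J$ and zero-cost absorbing states $x_{1-k},\dots,x_0$. At $x_i$, point $l$ of $U$ is placed on $x_{i-l}$. Values are nonnegative, so
$$Q_t(x_i,\text{go})\ge\gamma m_lV_t(x_{i-l})\qquad(1\le l\le k).\tag{9}$$
We prove by induction on $i$ that
$$\eta\sum_{t\in I_i}V_t(x_i)\ge z_i.\tag{10}$$

Let $\phi(\ell)=\ln(1+e^\ell)$ and $G=\eta\sum_{t<t_{i-1}}Q_t(x_i,\text{go})\ge0$.

- If $i\le k$, then $z_i\le1/2$, so $\phi(G)\ge\ln2\ge(1+2\zeta)z_i$.
- If $i>k$, apply (9) with index $l$ on the interval $I_{i-l}$. These intervals are disjoint and precede $t_{i-1}$. The induction hypothesis gives
$$\phi(G)\ge G\ge\gamma\sum_lm_lz_{i-l}\ge b\,z_{i-k}=\sqrt b\,z_i\ge(1+2\zeta)z_i.$$

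We also have $\eta g_it_{i-1}=2z_i/(\bar\pi R)\le\zeta z_i$. Since $\phi$ is $1$-Lipschitz, (5) implies
$$\phi(\ell_{t_{i-1}}(i))\ge(1+\zeta)z_i.$$

Write $h_t=\phi'(\ell_t(i))$ for the stopping probability, so that $V_t(x_i)\ge h_tg_i$. If $h_t\ge\bar\pi$ throughout $I_i$, then (10) follows from $|I_i|\ge t_i/2$.

Otherwise, some $t'\in I_i$ has $h_{t'}<\bar\pi\le1/2$. At that time,
$$\phi(\ell_{t'}(i))=-\ln(1-h_{t'})\le2\bar\pi\le\zeta z_i.$$
Convexity of $\phi$ gives, for every $t$,
$$\phi(\ell_t(i))-\phi(\ell_{t+1}(i))\le\eta h_t\big(g_i-Q_t(x_i,\text{go})\big)\le\eta V_t(x_i).$$
Summing from $t_{i-1}$ to $t'-1$ proves (10).

Taking $i=J$ shows that $\sum_{t<t_0R^J}E_t(\mathsf{Loc}(U))\ge z_0\Lambda^J/\eta$ for every $J$. If $E_t=O(t^{-\nu})$ with $\nu<1$, the left side is $O(R^{J(1-\nu)})$. Therefore
$$\alpha(\mathsf{Loc}(U))\le1-\frac{\ln\Lambda}{\ln R}<1.$$

**Negative statements in (iii).** The chain uses only point masses and copies of $U$. It suffices to find, in each family, a set with $\gamma\kappa(U)>1$. Let $\mu$ be uniform on $k$ points.

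For $k=\lceil\kappa\rceil$, the set $\{p:p\le\kappa\mu\}$ has envelope mass $\kappa$.

For $k\ge\rho$, put $m=\sqrt{\rho/k}$ and let $e_l$ be the point mass at $l$. The distribution $p=(1-m)\mu+me_l$ satisfies
$$\mathrm{KL}(p\|\mu)\le\chi^2(p\|\mu)=m^2(k-1)\le\rho.$$
Both balls therefore have envelope mass at least $\sqrt{\rho k}$, which exceeds $1/\gamma$ for large $k$. ∎

## Appendix D: Proof of Theorem 4.3

We use a standard decomposition. A distribution $p$ lies in the total variation ball around $\mu$ exactly when
$$p=(1-\sigma)r+\sigma p'$$
for distributions $r,p'$ with $(1-\sigma)r\le\mu$. For one direction, scale the measure $\min(p,\mu)$ down to mass $1-\sigma$. For the other, such a representation shows that $\min(p,\mu)$ has mass at least $1-\sigma$. Contamination is the same representation with $r=\mu$.

Form an auxiliary instance with the same costs and discount $\gamma'=\gamma(1-\sigma)$, whose uncertainty sets consist of the allowed $r$. Mark its quantities with primes, and let $k_\pi=\gamma\sigma H\max_sV'^\pi(s)$. Then
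$$c(s,a)+\gamma\max_{p\in\mathcal P(s,a)}p\cdot(V'^\pi+k_\pi)=Q'^\pi(s,a)+\gamma\sigma\max_{s'}V'^\pi(s')+\gamma k_\pi=Q'^\pi(s,a)+k_\pi.$$
Uniqueness gives $Q^\pi=Q'^\pi+k_\pi$ and $V^\pi=V'^\pi+k_\pi$. The two instances therefore have the same NPG iterates. A policy that minimizes $V'^\pi$ at all states also minimizes $V^\pi$. Hence
$$M_T\le(1+\gamma\sigma H)M_T'.$$

The auxiliary envelopes have mass at most $\kappa'=1/(1-\sigma)$, and $\gamma'\kappa'=\gamma$. Theorem 4.2(i) with $\nu=1$ gives
$$M_T'\le\frac{H\big(H'+(\ln A)/\eta\big)}{T+1},\qquad H'=\frac1{1-\gamma'}.$$
Finally, $(1+\gamma\sigma H)H'=H$ and $1+\gamma\sigma H\le H$. ∎

## Appendix E: Proof of Lemma 5.1

Set
$$\varepsilon=\frac4{m\delta H}\le\frac14,\qquad\lambda=e^{-\varepsilon}\ge\frac34,\qquad D=\frac6{\delta H}\le\frac38,\qquad r=\frac23,\qquad g_i=H\lambda^i.$$

**Step 1: one policy.** Fix $j\le J$. Suppose $\pi$ stops with probability at least $1/2$ at every $x_i$ with $i\ge j$. Define
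$$u_i=g_i(1-Dr^{i-j})\quad(i\ge j),\qquad u_i=u_j\lambda^{j-i}\quad(i<j).$$
We claim that $V^\pi(x_i)\ge u_i$ for all $i$, and that
$$Q^\pi(x_i,\text{go})-g_i\ge g_i\big(1/H-2Dr^{i-j}\big)\qquad(i\ge j).\tag{11}$$

Let $(Pu)_i$ be the expected next value of $u$ when *go* is tilted toward $j$. At $i=j$, use either tilt. Put
$$\omega=1-m+m\Big(\frac{1+\delta}{2\lambda}+\frac{(1-\delta)\lambda}2\Big)=1+m(\cosh\varepsilon-1+\delta\sinh\varepsilon).$$
Then $\omega\ge1+4/H$, and so $\gamma\omega\ge1+1/H$. There are three cases.

- For $i<j$, the right neighbor has value $u_i/\lambda$, and a left move has value at least $\lambda u_i$. Thus $\gamma(Pu)_i\ge\gamma\omega u_i\ge u_i$.
- For $i>j$, we use $\lambda r\ge1/2$. Moving left, staying and moving right have values at least $g_i(v-2Dr^{i-j})$ with $v=1/\lambda$, $1$ and $\lambda$, respectively. This also holds at the right end. Thus $\gamma(Pu)_i\ge g_i(1+1/H-2Dr^{i-j})$.
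- For $i=j$, either move has value at least $\lambda u_j$. Since $D\ge2/H+m\varepsilon$,
$$\gamma(Pu)_j\ge\gamma(1-m\varepsilon)(1-D)g_j\ge(1-1/H-m\varepsilon-D)g_j\ge(1+1/H-2D)g_j.$$

We have $g_i\ge u_i$ for all $i$. For $i<j$, both actions therefore yield at least $u_i$. For $i\ge j$, the last two cases give $\frac12g_i+\frac12\gamma(Pu)_i\ge u_i$. Every stopping probability in $[1/2,1]$ then yields at least $u_i$.

Extend $u$ by $u(y_i)=g_i$. We have shown $\mathcal T^\pi u\ge u$, so $V^\pi\ge u$. Inequality (11) follows from $Q^\pi(x_i,\text{go})\ge\gamma(Pu)_i$.

**Step 2: the iterates.** Let $K=90/\delta$ and $j(t)=\lceil K\ln(t+1)\rceil$. We show by induction on $t\le T$ that $\ell_t(i)\ge0$ for all $i\ge j(t)$. This holds at $t=0$.

Fix $t\ge1$, $i\ge j(t)$ and $1\le n\le t$. For $\tau<n$,
$$i-j(\tau)\ge K\ln\frac{n+1}{\tau+1}-1.$$
With $K'=K\ln(3/2)\ge36/\delta$, comparison with an integral gives
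$$\sum_{\tau<n}r^{i-j(\tau)}\le\frac32\sum_{l=1}^n\Big(\frac l{n+1}\Big)^{K'}\le\frac{3(n+1)}{2K'}\le\frac{n\delta}{12}.$$
By the induction hypothesis, (11) applies to $\pi_\tau$ with $j=j(\tau)$. Hence
$$\sum_{\tau<n}\big(Q_\tau(x_i,\text{go})-g_i\big)\ge g_i\Big(\frac nH-\frac{2Dn\delta}{12}\Big)=0.$$
All these prefix sums are nonnegative, and the steps are nonincreasing. Summation by parts in (5) gives $\ell_t(i)\ge0$.

**Step 3: conclusion.** Apply Step 1 to $\pi_T$ with $j=j(T)=J$. For every $i$,
$$\Delta_T(x_i)\ge(1-D)H\lambda^{2J}\ge\frac58\cdot\frac9{16}\,H(T+1)^{-2K\varepsilon}\ge\frac H3(T+1)^{-720/(m\delta^2H)}.\qquad∎$$

## Appendix F: Proof of Theorem 4.4

**Lemma F.1.** *Let $\mathrm{KL}(p\|\mu)\le\rho$, $q\ge2$ and $f\ge0$. Then*
$$p\cdot f\le\Big(1+\frac{4\rho}q-2\rho\Big)\|f\|_{L^q(\mu)}+2\rho\|f\|_\infty.$$

*Proof.* If $\|f\|_{L^q(\mu)}=0$, then $p\cdot f=0$. Otherwise normalize this norm to $1$, so that $\|f\|_\infty\ge1$. All expectations below are under $\mu$.

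Let $X=dp/d\mu$, $\bar X=\min\{X,2\}$ and $\psi(x)=x\ln x-x+1$. Then $\mathbb E\psi(X)\le\rho$. We have $\psi''\ge1/2$ on $(0,2]$ and $\psi'\ge\ln2$ on $[2,\infty)$. Therefore
$$\mathbb E(\bar X-1)^2\le4\rho,\qquad\mathbb E(X-2)_+\le2\rho.$$

Let $q'=q/(q-1)\in(1,2]$. Concavity of $x^{q'-1}$ gives
$$x^{q'}\le x\big(1+(q'-1)(x-1)\big)=1+q'(x-1)+(q'-1)(x-1)^2.$$
Combine this with Young's inequality $\bar Xf\le f^q/q+\bar X^{q'}/q'$ to obtain
$$\bar X(f-1)\le\frac{f^q-1}q+\frac{(\bar X-1)^2}q.$$
Consequently,
$$p\cdot f-1=\mathbb E[\bar X(f-1)]+\mathbb E[(X-2)_+(f-1)]\le\frac{4\rho}q+2\rho(\|f\|_\infty-1).\qquad∎$$

**Part (i).** A $\chi^2$ ball lies inside the KL ball of the same radius, so Lemma F.1 applies to both classes. Take $q=2+8\rho H$ and $a=1+4\rho/q-2\rho\ge0$. By (4), Lemma F.1 and the triangle inequality,
$$N_n\le B+\gamma aN_n+2\gamma\rho\|M\|_{q,n}.$$
Here we used $\sum_{t<n}\|\Delta_t\|_{L^q(\mu)}^q\le N_n^q$, which holds because $\mu$ does not depend on $t$.

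Put $d=1-\gamma(1+4\rho/q)\ge1/(2H)$. The inequality becomes
$$(d+2\gamma\rho)N_n\le B+2\gamma\rho\|M\|_{q,n}.$$
If $N_n>4HB$, then $B\le dN_n/2$, and so
$$\Big(1+\frac1{8\rho H}\Big)N_n\le\|M\|_{q,n}.$$
Bernoulli's inequality gives $(1+\frac1{8\rho H})^q\ge2$. Whether or not $N_n>4HB$, (7) therefore implies
$$nM_n^q\le N_n^q\le Z_n:=(4HB)^q+\tfrac12\sum_{t<n}M_t^q.$$
Thus $Z_{n+1}\le Z_n(1+\frac1{2n})$. Since $Z_1\le\frac32(4HB)^q$, we get $Z_T\le\frac32\sqrt{eT}\,(4HB)^q$. As $q\ge2$, it follows that $M_T\le7HB\,T^{-1/(2q)}$.

**Part (ii).** Use the line with $m=1$ and $\delta=\sqrt\rho$. Let the nominal distribution for *go* move left or right with equal probability. The two tilted distributions have $\chi^2$ divergence $\delta^2=\rho$ and KL divergence at most $\rho$. Apply Lemma 5.1.

**Part (iii), lower bounds on $\alpha$.** For KL and $\chi^2$ sets, use part (i) when $\rho\le1/2$. When $\rho>1/2$, use $\alpha\ge1/H$ from Theorem 4.1. For ratio sets with $\kappa\le2$, Theorem 4.2(i) gives
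$$\alpha\ge\min\Big\{1,\frac{\ln(1/\gamma)}{\ln\kappa}\Big\}\ge\min\Big\{1,\frac1{(\kappa-1)H}\Big\}.$$
For $\kappa>2$, again use Theorem 4.1.

**Part (iii), upper bounds on $\alpha$.** Appendix C shows that $\alpha\le1$. This suffices when $\bar\rho H<16$ or $\bar\kappa H<16$, respectively.

Otherwise, for KL and $\chi^2$ sets, use the construction of part (ii) with $\delta=\sqrt{\bar\rho}$. For ratio sets, take $\delta=1$ and $m=\bar\kappa$. Let the nominal probabilities of staying, moving left and moving right be $(1-m,m,m)/(1+m)$. Both distributions required by the line are then at most $(1+m)\mu\le\kappa\mu$. Lemma 5.1 gives the stated bounds. ∎
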